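# Programming WavingSketch: The Hash Functions That Keep It Unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract** WavingSketch is a top-k sketch whose frequency estimates are unbiased when its sign hash is fully random. We ask how random the signs must be. For Count Sketch, pairwise independence is enough. We show that a stream fixed in advance can make one bucket of basic WavingSketch, with any fixed number $d\ge2$ of cells, evaluate an arbitrary branching program on its own signs. This has two consequences. First, for streams of length $n$ and $l\le n/\log_2 n$ buckets, the independence needed to guarantee small bias is $\Theta(n/l)$. With less, the bias can be $\Omega(n/l)$, even for standard polynomial hashing. Second, a one-bucket sketch has negligible bias on all streams of polynomial length if and only if its signs, up to a global flip, fool all polynomial-size branching programs. Proving this for any polynomial-time hash family would therefore show $\mathrm{NP}\not\subseteq\mathrm{L/poly}$. We also show that the join estimator of WavingSketch is biased under fully random hashing, contrary to the theorem stated for it. One extra counter per bucket removes both kinds of bias.

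**Keywords** Data Streams; Sketches; Unbiased Estimation; Limited Independence; Branching Programs

## 1 Introduction

### 1.1 Background and Motivation

WavingSketch [13,14] pairs a signed counter with a short list of candidate frequent items. Its main guarantee is unbiasedness, which lets errors cancel when estimates are added over many keys or sites.

The counter has two jobs. It supplies the estimates, and it decides which keys leave the list. The set of keys summed in the counter therefore depends on their signs. Liu et al. [14, §4.1] note that this feedback invalidates an independence step in the conference version [13], and they revise the proof.

An implementation cannot store a fully random function. For most sketches this is harmless, because a small independent family or a generator for bounded space can replace it. The feedback raises a question that, to our knowledge, has not been asked: *which sign hashes keep WavingSketch unbiased?*

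### 1.2 Our Proposed Approach

We treat a bucket as a computer. Its register is the gap between the counter and the recorded frequency in one cell. An arriving key moves the gap by its sign, so the stream can read signs. Four control keys suffice to apply any function to the gap, so the stream can compute. A second cell holds a victim key, which is evicted or kept according to the result.

If the hash family lets a small program predict the victim's sign, the victim is preferentially kept when its error would be negative. Its estimate is then too large on average. The stream never sees the seed or any output of the sketch.

### 1.3 Key Contributions

All results concern the basic sketch of [14], with one counter per bucket and no resizing. The first three assume a fixed $d\ge2$ and a large enough key universe.

- We determine the independence needed for small bias: it is $\Theta(n/l)$ when $n/l\ge\log_2 n$ (Theorem 5). Polynomial hashing over binary fields attains the lower bound (Theorem 3).
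- For one bucket, we characterize the families with negligible bias on streams of polynomial length. They are those that fool polynomial-size branching programs, up to a global flip (Theorem 6).
- For one bucket, we obtain bias $\Omega(n)$ for simple tabulation, for Nisan's generator, and for any $r$-bit seed once $n\ge2^{Cr}$. If $\mathrm{NP}\subseteq\mathrm{L/poly}$, every polynomial-time family has such bias on streams of polynomial length (Theorems 4 and 7).
- We refute Theorem 11 of [14]. For every $d$ and $l$, the join estimator can have bias $\Omega_d(\|f\|_2\|g\|_2)$ under fully random hashing (Theorem 8). We then give a repair (Theorem 9).

## 2 Background and Related Work

### 2.1 Problem Statement

**Streams:** A stream is a sequence of at most $n$ keys from a universe of size $m$. Key $e$ has frequency $f_e$. We write $x^j$ for $j$ consecutive copies of $x$.

**The sketch [14, Algorithm 1]:** A hash $h$ sends each key to one of $l$ buckets, and a hash $s$ gives it a sign $\pm1$. A bucket has a counter $C$ and $d$ cells. A cell holds a key, a recorded frequency and a flag. When $x$ arrives in its bucket, there are three cases.

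*Case 1:* $x$ is in a cell. Its recorded frequency increases by one. If its flag is false, $s(x)$ is added to $C$.

*Case 2:* $x$ is in no cell and some cell is empty. That cell receives $(x,1,\text{true})$.

*Case 3:* Otherwise $s(x)$ is added to $C$, and $x$ gets the *score* $s(x)C$. If the score exceeds the smallest recorded frequency, $(x,\text{score},\text{false})$ replaces that cell, with ties broken by position. If the evicted key $x'$ had a true flag, its recorded frequency times $s(x')$ is then added to $C$.

The estimate $\hat f_e$ is the recorded frequency if $e$ is stored with a true flag, and $s(e)C$ otherwise.

**Bias:** The bias is $\mathbb E\hat f_e-f_e$, for a fixed stream and random hash functions. Call the first $d$ distinct keys of a bucket its *founders*. Let $J$ consist of all keys of the bucket except the founders that have not yet been evicted. Then $C=\sum_{j\in J}f_js(j)$, so

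$$\hat f_e-f_e=\mathbf 1[e\in J]\sum_{j\in J\setminus\{e\}}f_j\,s(e)s(j).\tag{1}$$

This error is at most $n$ in absolute value. Replacing $s$ by $-s$ changes no decision and no estimate.

**Branching programs:** A branching program of size $S$ is an acyclic graph with $S$ nodes. Each non-sink node queries the sign of a fixed key and follows the corresponding edge. Each sink outputs 0 or 1. A key may be queried many times. Programs of polynomial size define the class L/poly.

From here on, $k$ denotes the degree of independence. A subscript $d$ marks constants that depend on $d$.

### 2.2 Related Work

#### 2.2.1 Limited Independence

Count Sketch [4] is unbiased with pairwise independent signs. Four-wise independence even controls the maximum of a signed counter over an insertion-only stream [2]. The closest lower bounds to ours are those of Pătraşcu and Thorup [17]. They show that linear probing needs independence 5 and that $\varepsilon$-minwise hashing needs $\Omega(\log(1/\varepsilon))$. They observe that $O(\log n)$ suffices in most applications. Our lower bound is linear in the load of a bucket.

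#### 2.2.2 Generators for Sketches

Indyk [11] derandomized linear sketches with Nisan's generator [15], by reordering the stream so that each hash value is read once. WavingSketch depends on the order, so this argument is unavailable. David, Papakonstantinou and Sidiropoulos [8] showed that repeated reading breaks Nisan's generator in logarithmic space. We show that the sketch itself can carry out such a test. Bulanek et al. [3] derandomize a sign-flip cancellation with generators for intersections of halfspaces. Such generators handle $d=1$ here (§4.4).

#### 2.2.3 Feedback and Bias

Cohen et al. [5] bias Count Sketch with inputs chosen after observing its outputs. Our inputs are oblivious. The Double-Anonymous Sketch [19] makes selection independent of estimation, and our repair uses that idea.

## 3 Programming a Bucket

In this section there is one bucket and $d\ge2$.

### 3.1 Data Structure

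We use distinct keys in the following roles.

| Keys | Role |
|---|---|
| $a$ | victim, whose frequency is queried |
| $u,v,w,z$ | control keys |
| $o$ | first occupant of the register cell |
| $b_1,\dots,b_{d-2}$ | ballast, which fills the other cells |
| any others | inputs |

Put $y_x=s(u)s(x)$, and let $G$ be the event that $y_v=y_w=1$ and $y_z=-1$. When tracing a run we may assume $s(u)=1$.

The *register* is a cell with a false flag. Suppose it holds $p\in\{u,v,w\}$ with recorded frequency $R\ge C$. Its *state* is $(p,\gamma)$, where $\gamma=R-C$ is the *gap*.

Assume that $G$ holds, that $C\ge1$, that the register is the unique smallest cell, and that no other cell holds a control key or an input. The insertion rule then acts as follows.

- **Key $z$** increases $\gamma$ by one.
- **Key $p'\in\{u,v,w\}$** leaves the state unchanged if $p'=p$. Otherwise it decreases $\gamma$ by one if $\gamma\ge1$, and it changes $(p,0)$ to $(p',0)$.
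- **An input $x$**, arriving when $\gamma\ge1$, changes $\gamma$ to $\gamma-y_x$.

We first study these three rules on their own. In §3.4 we build a stream that enforces the assumptions.

### 3.2 Basic Operations

The rules give the following words, each read from left to right.

| Word | Image of $(u,\gamma)$ | Image of $(v,\gamma)$ | Image of $(w,\gamma)$ |
|---|---|---|---|
| $zv$ | fixed | $(v,\gamma+1)$ | fixed |
| $M=zwv$ | $(u,\gamma-1)$, or $(v,0)$ if $\gamma=0$ | fixed | fixed |
| $T=zwzuw$ | fixed | $(v,\gamma-1)$, or $(w,0)$ if $\gamma=0$ | $(w,\gamma+1)$ |
| $T'=zvzuv$ | fixed | $(v,\gamma+1)$ | $(w,\gamma-1)$, or $(v,0)$ if $\gamma=0$ |

The states with keys $v$ and $w$ form a two-way tape. The words $T$ and $T'$ shift it in opposite directions and are mutually inverse. The word $M$ moves one state onto the tape.

**Lemma 1** *For every map $\varphi:\{0,\dots,B\}\to\{0,\dots,B'\}$ there is a word in $u,v,w,z$, of length $O((B+1)(B'+1))$, that sends $(u,\gamma)$ to $(v,\varphi(\gamma))$ for all $\gamma\le B$. The same holds with $u$ and $v$ exchanged.*

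*Proof* Let $D_j=T^jM(T')^j$. This word fixes every state with key $v$ or $w$. It sends $(u,0)$ to $(v,j)$, and it sends $(u,\gamma)$ to $(u,\gamma-1)$ for $\gamma\ge1$. Hence $D_{\varphi(0)}D_{\varphi(1)}\cdots D_{\varphi(B)}$ has the required effect. The rules are symmetric in $u,v,w$. ∎

### 3.3 Scripts

A *script* is a word in control keys and inputs. Started at $(u,0)$, for all values of the $y_x$, it must read inputs only at positive gap and end at $(u,0)$ or $(v,0)$. It *accepts* if it ends at $(u,0)$.

**Lemma 2** *(a) Every Boolean function of $\sum_{x\in X}y_x$, with $|X|\le B$, has a script of length $O(B+1)$. Its control keys depend only on $B$ and the function, not on $X$.*

*(b) Every branching program of size $S$ in the variables $y_x$ has a script of length $O(S^3)$.*

*Proof* A single $u$ sends $(v,0)$ to $(u,0)$ and $(v,1)$ to $(v,0)$. By Lemma 1, we can therefore end a script by testing any predicate of a gap at most $B$, at cost $O(B+1)$.

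(a) Feed $(zu)^{B+1}$ and then each key of $X$ once. The gap stays positive and ends at $B+1-\sum_Xy_x$. Test the required predicate.

(b) Number the nodes in topological order, and encode node $j$ as $(u,3j+1)$. Reach the start node by repeating $zu$. Then process each non-sink node $i$ in order.

Feed the key $x$ that node $i$ queries. If the current node is $j$, the gap becomes $3j+1-y_x$, which determines both $j$ and $y_x$. Apply Lemma 1 twice to return to key $u$ with the encoding of the next node. That node is the successor of $i$ if $j=i$, and is $j$ otherwise. Each step costs $O(S^2)$. Finally, test whether the current node is an accepting sink. ∎

### 3.4 From Scripts to Streams

**Theorem 1** *Let $\pi$ be a script of length at most $L$. There is a stream $\sigma$, of length at most $n_0=O(d(L+1))$, with the following property. For every $s$ and every $W\ge0$, on the stream $\sigma u^W$ the victim is never evicted if and only if $G$ holds and $\pi$ accepts. Consequently, with $\pi(y)\in\{0,1\}$ denoting acceptance,*

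$$\Big|\hat f_a-f_a-W\,y_a\big(1-\mathbf 1_G\,\pi(y)\big)\Big|\le n_0.\tag{2}$$

*Proof* Put $\theta=2L+10$. The stream $\sigma$ has five phases.

*Phase 1:* $b_1^{\theta+1}\cdots b_{d-2}^{\theta+1}\,o^2\,a$. These keys are the founders. The victim occupies the unique smallest cell, with frequency 1.

*Phase 2:* $zu\,zv\,zw$. Starting from $C=0$, a pair $zp$ gives scores $1$ and $1+s(z)s(p)$. Equal signs evict $a$, and opposite signs restore $C=0$. So $a$ survives this phase exactly on $G$. Assume $G$ from now on.

*Phase 3:* $a^{\theta-1}u^3v^3u^{L+1}$. The victim's frequency becomes $\theta$. The third $u$ evicts $o$ and creates the register, with $R=3$ and $C=3+2y_o\in\{1,5\}$. In both cases $v^3$ leaves the state $(v,0)$, with $C\in\{4,8\}$. The phase ends at $(u,0)$ with $C\in\{L+5,L+9\}$.

*Phase 4:* $\pi$. Each arrival changes $C$ and $R$ by at most one, so $5\le C\le R\le2L+9<\theta$ throughout. The register remains the unique smallest cell, and the rules of §3.1 apply.

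*Phase 5:* $(zv)^\theta u^\theta$. There are two cases.

*Case 1: $\pi$ accepts.* Each $zv$ fixes the state $(u,0)$. All later arrivals are copies of $u$, which is stored. So $a$ is never evicted.

*Case 2: $\pi$ rejects.* The register holds $v$, and $z$ has a negative score. Thus $(zv)^\theta$ replaces nothing, restores $C$, and raises $R$ above $\theta$. The victim's cell is now the unique smallest. During $u^\theta$ the score of $u$ reaches $\theta+1$, and $a$ is evicted.

For (2), note that $u$ is not a founder. If $a$ is evicted, the last $W$ arrivals contribute $Wy_a$ to (1). All other arrivals contribute at most $n_0$ in absolute value. ∎

**Corollary 1** *Suppose that $(y_a,y_v,y_w,y_z)$ is uniform, and that $\pi$ accepts exactly when $y_a=-1$. Then the bias of $a$ on $\sigma u^W$ is at least $W/16-n_0$.*

*Proof* We have $\mathbb E[y_a(1-\mathbf 1_G\pi(y))]=\Pr[G,\ y_a=-1]=1/16$. Apply (2). ∎

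**Example:** Suppose $D$ is a set of even size, containing $a$ and $u$, on which the product of the signs is always 1. Then $y_a$ is the product of $y_x$ over $x\in D\setminus\{a,u\}$. This product is a function of the sum of those $y_x$. If the other roles lie outside $D$, Lemma 2(a) gives a script for Corollary 1 with $n_0=O(d|D|)$.

## 4 Mathematical Analysis

### 4.1 Proof of Unbiasedness for Random Signs

The unbiasedness below is Theorem 1 of [14]. We include a short proof because we use it as a baseline. The proof also removes the factor $|S_1'|$ from the variance bound in Theorem 3 of [14], although our sum runs over the whole bucket.

**Theorem 2** *Fix $h$, and let the signs be independent and uniform. Then $\mathbb E\hat f_e=f_e$ and $\operatorname{Var}\hat f_e\le\sum_{j\ne e,\ h(j)=h(e)}f_j^2$.*

*Proof* We claim that $\mathbb E[s(i)s(j)\mathbf 1[i,j\in J]]=0$ for $i\ne j$. This is clear if neither key is a founder. Otherwise, split the event according to which key enters $J$ later, say $j$. The sketch does not read $s(j)$ until it has decided to evict $j$. So that part of the event is unchanged by flipping $s(j)$, and it contributes zero.

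The claim and (1) give unbiasedness. The squared error is at most $(\sum_{j\in J\setminus\{e\}}f_js(j))^2$, and the claim cancels its cross terms. ∎

### 4.2 Required Independence

*Polynomial hashing* takes a random polynomial $P$ of degree less than $k$ over $\mathbb F_{2^\lambda}$, and uses one fixed bit of $P(x)$ as the sign. It is $k$-wise independent.

For $l=2^t$, write a key as $(x_1,x_2)\in\mathbb F_2^t\times\mathbb F_2^{\lambda-t}$ and put $h(x_1,x_2)=x_1+Ax_2$. With a random matrix $A$, chosen independently of $P$, this is a universal bucket hash. The two hashes suffice for the usual mean and variance guarantees of Count Sketch.

**Theorem 3** *Let $d\ge2$, $k\ge5$, $m\ge(2k+d+4)l$ and $n\ge Cdkl$, where $C$ is an absolute constant. With the hashes above, there is a stream of length at most $n$ on which $l$ keys each have bias at least $n/(17l)$.*

*Proof* As a function of the bits of $x$, the monomial $x^j$ has degree at most the binary weight of $j$. So every bit of $P(x)$ has degree at most $\lfloor\log_2k\rfloor$. It therefore sums to zero on every affine subspace of dimension $\lfloor\log_2k\rfloor+1$.

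Let $D\subseteq\mathbb F_2^{\lambda-t}$ be a subspace of that dimension, so $|D|\le2k$. Build the stream of the Example on the symbols $x_2$, with $W=\lfloor n/l\rfloor-n_0$. Replace each symbol by the list of the $l$ keys with that second coordinate.

Every bucket receives exactly one key from each list. The keys that bucket $i$ receives from $D$ are $(i+Ax_2,x_2)$ for $x_2\in D$. They form an affine subspace, so their signs have product 1. Corollary 1 now applies in every bucket, with $n_0=O(dk)$. ∎

Call a family *linear* if $s(x)=(-1)^{\langle\Lambda(x),\rho\rangle}$, where $\Lambda$ is a fixed injective map and $\rho\in\mathbb F_2^r$ is a uniform seed.

**Theorem 4** *Let $l=1$ and $d\ge2$. Every linear family with $m\ge r+d+10$ has bias at least $n/17$ on some stream of length $n$, for every $n\ge Cdr$. For simple tabulation with at least two characters and $m\ge d+12$, it suffices that $n\ge Cd$.*

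*Proof* Any $r+2$ of the vectors $(\Lambda(x),1)$ are linearly dependent. This gives a nonempty set $D$ of even size, at most $r+2$, whose signs have product 1. For tabulation, take instead four keys that form a rectangle in two character positions.

Choose $a,u\in D$. Choose $v,w,z\notin D$ in turn so that the five images under $\Lambda$ are affinely independent. Each affine span to be avoided has at most eight points. Then $(y_a,y_v,y_w,y_z)$ is uniform, and the Example applies. ∎

We next allow a fully random bucket hash and give a matching upper bound.

**Theorem 5** *Suppose the pairs $(h(x),s(x))$ are uniform and $k$-wise independent.*

*(a) If $k\ge17n/l+1$, then every bias is at most $4n2^{-k}$ in absolute value.*

*(b) Let $d\ge2$, $5\le k\le c_dn/l$ and $m\ge(2k+d+4)l$, for a suitable $c_d>0$. Then there is such a family, with $h$ fully random, and a stream on which $l$ keys each have bias at least $c_dn/l$.*

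*Proof* (a) Condition on $(h(e),s(e))$ and put $K=k-1$. Mark every other key of the stream by its sign if it shares the bucket of $e$, and by 0 otherwise. The marks $\xi$ are $K$-wise independent. The error is a function $\Phi(\xi)$ with $|\Phi|\le n$.

Let $\xi|_Y$ keep the marks in $Y$ and set the others to zero. Define
$$\Delta_Y(\xi)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\Phi(\xi|_{Y'}).$$
Then $\Phi=\sum_Y\Delta_Y$. Each $\Delta_Y$ depends only on the marks in $Y$, and it vanishes if one of them is zero. So $\Phi_K=\sum_{|Y|<K}\Delta_Y$ has the same mean as under full independence.

Let $N$ be the number of nonzero marks. If $N<K$, then $\Phi=\Phi_K$. Otherwise we use $\binom Nj\le\binom NK\binom Kj$ for $j\le K$ to get
$$|\Phi-\Phi_K|\le n\Big(1+\sum_{j<K}2^j\binom Nj\Big)\le n\,3^K\binom NK.$$
Under either distribution, the right side has mean at most $n(3\mathrm en/(lK))^K\le n2^{-K}$. Theorem 2 completes the proof.

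(b) Give each of the $d+4$ roles other than the inputs a class of $l$ keys. Give the inputs one class of $2kl$ keys. Take the script of Lemma 2(a), with $B=3k$, that accepts when the sum is 0 or 1 modulo 4. In the stream of Theorem 1, replace each role by its class and the block of inputs by the input class. Pad with $W=\lfloor n/l\rfloor-n_0$ copies of the class of $u$, where $n_0=O(dk)$.

Call a bucket *good* if it has exactly one key of each role and a number $N\in[k,3k]$ of inputs. By Chebyshev's inequality and independence of the classes, a given victim lies in a good bucket with probability at least $\mathrm e^{-(d+4)}/2$. In a good bucket, the script accepts exactly when $\prod y_x=(-1)^{\lfloor N/2\rfloor}$, where the product is over its inputs.

Given $h$, draw the signs uniformly subject to
$$y_a\prod y_x=-(-1)^{\lfloor N/2\rfloor}$$
in every good bucket. These are parity constraints on disjoint sets of more than $k$ keys. So any $k$ signs are uniform given $h$.

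In a good bucket, Corollary 1 gives conditional bias at least $W/16-n_0$. In any other bucket, Theorem 2 gives conditional bias zero. ∎

### 4.3 Unbiasedness and Pseudorandomness

Here $l=1$ and $d\ge2$ is fixed. Let $\beta(n)$ be the largest absolute bias over all keys and all streams of length at most $n$. Put $\delta=\beta(n)/n$. We make no independence assumption on $s$.

**Lemma 3** *If $m\ge d+7$, then $|\mathbb E\prod_{x\in D}s(x)|=O_d(\delta)$ for every set $D$ of size 2, 4, 6 or 8, provided $n\ge C_d$.*

*Proof* Let $X$ have odd size $q\le7$, let $a\notin X$, and put $H=\lfloor n/(7(d+1))\rfloor\ge2$. Feed $d-1$ other keys $qH$ times each. Then feed $a^{qH-1}$, and then each key of $X$ exactly $H$ times.

An eviction can occur only at the last arrival, and it occurs exactly when all signs in $X$ agree. So the error of $a$ is
$$qH\,s(a)\big(\mathbf 1[s|_X\equiv1]-\mathbf 1[s|_X\equiv-1]\big)=qH\,2^{1-q}\sum_{Y\subseteq X,\ |Y|\text{ odd}}s(a)\prod_{x\in Y}s(x).$$
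Take expectations and use induction on $q$. ∎

The indicator $\mathbf 1_G$ is a polynomial in four signs with only even-degree terms. So for events $G,G'$ defined by disjoint control quadruples, Lemma 3 gives
$$\Pr[G]=\tfrac18+O_d(\delta),\qquad\Pr[G\cap G']=\tfrac1{64}+O_d(\delta).\tag{3}$$

**Lemma 4** *Let $Q$ be a program of size $S$ that does not query $a,u,v,w,z$, and let $m\ge S+d+7$. Then $|\mathbb E[y_a\mathbf 1_GQ(y)]|=O_d(\delta+S^3/n)$.*

*Proof* Apply Lemma 2(b) and Theorem 1, with $n_0=O(dS^3)$. The claim is trivial if $n<2n_0$. Otherwise take $W=n-n_0$ in (2), and use $|\mathbb Ey_a|=O_d(\delta)$ from Lemma 3. ∎

Now let keys be $\lambda$-bit strings, with one family for each $\lambda$. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Let $\pm s$ denote $s$ multiplied by one independent uniform sign.

**Theorem 6** *For $l=1$ and fixed $d\ge2$, the following are equivalent.*

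*(i) $\beta(n)$ is negligible for every polynomial $n=n(\lambda)$.*

*(ii) Every branching program of polynomial size distinguishes $\pm s$ from uniform signs with only negligible advantage.*

*Proof* *(ii) implies (i).* On a fixed stream the bucket has $n^{O(d)}$ configurations, and each arrival reads at most two signs. So each event $\{\hat f_e-f_e\ge t\}$ is decided by a program of size $n^{O(d)}$. The error is an integer in $[-n,n]$ and is invariant under a global flip. By Theorem 2, the bias is at most $2n$ times the largest advantage of these programs.

*(i) implies (ii).* Let $P$ have size $S$ and query the keys $x_1,\dots,x_r$, where $r\le S$. Let $p$ be its acceptance probability on uniform signs. Choose $q$ disjoint control quadruples outside these keys, with events $G_1,\dots,G_q$.

Fix one quadruple. Jointly with its event $G$, the vector $\pm s$ has the same law as $\epsilon y$, where $\epsilon$ is an independent uniform sign. We use Yao's hybrid argument [18]. With $\rho$ uniform, put
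$$H_j=\mathbb E\big[\mathbf 1_G\,P(\epsilon y_{x_1},\dots,\epsilon y_{x_j},\rho_{j+1},\dots,\rho_r)\big].$$
Then
$$H_j-H_{j-1}=\tfrac12\,\mathbb E\big[\epsilon\,y_{x_j}\mathbf 1_G\,(P^+-P^-)\big],$$
where $P^\pm$ is the $j$th hybrid with its $j$th argument fixed to $\pm1$. For fixed $\epsilon$ and $\rho$, these are programs of size at most $S$ that do not query $x_j$. Lemma 4 with $a=x_j$ bounds each difference. Since $H_0=p\Pr[G]$, we obtain
$$\big|\mathbb E[\mathbf 1_{G_i}(P(\pm s)-p)]\big|=O_d(S\delta+S^4/n)\quad\text{for every }i.$$

Let $Z=q^{-1}\sum_i\mathbf 1_{G_i}$. By (3), $\mathbb E(Z-1/8)^2=O_d(1/q+\delta)$. Averaging over $i$ and applying Cauchy–Schwarz gives
$$|\mathbb EP(\pm s)-p|=O_d\big(S\delta+S^4/n+\sqrt{1/q+\delta}\big).$$
Given $c>0$, take $n=S^4\lambda^c$ and $q=\lambda^{2c}$, rounded up. By (i), $\delta$ is negligible, so the advantage is $O_d(\lambda^{-c})$. ∎

In particular, a pseudorandom function secure against polynomial-size circuits gives negligible bias. In the other direction, a good predictor gives bias of the largest possible order.

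**Theorem 7** *Let $l=1$ and fix $d\ge2$. In each of the following cases, $\beta(n)\ge c_dn$.*

*(a) A program of size $S$, querying neither $a$ nor $u$, computes $y_a$ from the other $y_x$ with probability at least $0.99$. Here $m\ge S+d+7$, or more generally $d+10$ keys are unqueried, and $n\ge C_dS^3$.*

*(b) The family has an $r$-bit seed with $r\ge1$, $m\ge C_dr$, and $n\ge C_d2^{Cr}$.*

*(c) $\mathrm{NP}\subseteq\mathrm{L/poly}$, the sign is computable from the seed and key in time $\operatorname{poly}(\lambda)$, and $\lambda$ and $n/\operatorname{poly}(\lambda)$ are large enough.*

*(d) The signs are the output bits of Nisan's generator, built from random affine maps on $\mathbb F_{2^\kappa}$. Here $\kappa\ge7$, $m\ge6\kappa+d+10$, and $n\ge C_d\kappa^9$.*

*Proof* (a) Choose the remaining roles among the unqueried keys. The bound on $m$ in Lemma 4 served only to supply such keys. Let $Q=1$ mean that the prediction is $+1$. By (3),
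$$\mathbb E[y_a\mathbf 1_G(2Q-1)]\ge\tfrac18-0.02-O_d(\delta).$$
By Lemma 4, applied to $Q$ and to the constant program, the left side is $O_d(\delta+S^3/n)$. Hence $\delta\ge c_d$.

(b) We use the Occam argument of [1]. Fix $u$, put $t=1000(r+2)$, and draw $x_1,\dots,x_t,a$ independently and uniformly from the other keys. Predict $y_a$ from the first seed that is consistent with $y_{x_1},\dots,y_{x_t}$.

Fix the true seed. The probability that some consistent seed is wrong on more than a $0.003$ fraction of the keys is at most $2^r\mathrm e^{-0.003t}<0.003$. The probability that $a$ is among the $x_i$ is also at most $0.003$. So some fixed choice of keys, with $a$ unqueried, has error below $0.01$. Trying the seeds in order is a program of size $O(2^rt)$. Apply (a).

(c) The predictor in (b) lies in the polynomial hierarchy. The assumption gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, and hence $\mathrm{PH}\subseteq\mathrm{P/poly}$ [12]. It also gives polynomial-size branching programs for circuit evaluation. So the predictor has a program of polynomial size, and (a) applies.

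(d) The first six output blocks are $X_1,X_1',X_2,X_2',X_3,X_3'$, where $X_i'$ is the image of $X_i$ under one affine map. Moreover, $X_1\ne X_2$ with probability $1-2^{-\kappa}$. In that case $X_3'$ is determined by
$$(X_1+X_2)(X_1'+X_3')=(X_1+X_3)(X_1'+X_2').$$
This identity is unchanged when all bits are complemented, so it can be checked from the $y_x$. It consists of $\kappa$ quadratic equations over $\mathbb F_2$, which a program of size $O(\kappa^3)$ can check. Let $u$ be a bit of $X_1$ and let $a$ be a bit of $X_3'$. Predict $y_a$ by checking one candidate value, and apply (a). ∎

### 4.4 Why Two Cells Are Needed

Let $l=d=1$. The founder is evicted at the first time that $|C|$ exceeds its current frequency. Indeed, no score exceeds $|C|$, and the arrival that causes the first crossing has score $|C|$. Until then, $C$ is a fixed linear form in the signs at each time. Survival is therefore an intersection of $2n$ halfspaces.

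By (1), the bias is a weighted sum of terms, with total weight at most $n$. After fixing $s(e)$ and $s(j)$, each term is a signed sum of at most eight probabilities of intersections of at most $2n+2$ halfspaces. O'Donnell, Servedio and Tan [16, Theorem 1.1] give an explicit generator that $\varepsilon$-fools such intersections, with seed length $\operatorname{poly}(\log n,1/\varepsilon)\log m$. It unconditionally gives bias at most $8\varepsilon n$.

**Summary:** With one cell, the eviction test is a polytope. With two or more, it can be any polynomial-size branching program.

## 5 Application

### 5.1 Subset Queries

Consider the sum of the $l$ victims' frequencies in Theorem 3. With fully random signs, their errors are independent given $h$, because they lie in different buckets. Every frequency is at most $n/l$. So Theorem 2 bounds the standard deviation of the estimated sum by $n/\sqrt l$.

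With polynomial signs, the same sum is overestimated by at least $n/17$ in expectation. On the worst stream, adding buckets does not reduce this error as long as $n\ge Cdkl$.

### 5.2 Join-aggregate Estimation

Two streams with frequency vectors $f$ and $g$ are sketched with the same $h$ and $s$. In a bucket, let $T_1,T_2$ be the sets of keys with true flags, and let $C_1,C_2$ be the counters. The estimator of $\langle f,g\rangle$ in [14, §5.5] is the sum over buckets of
$$\sum_{i\in T_1\cap T_2}f_ig_i+\sum_{i\in T_1\setminus T_2}f_i\,s(i)C_2+\sum_{i\in T_2\setminus T_1}g_i\,s(i)C_1+C_1C_2.\tag{4}$$

Theorem 11 of [14] states that this is unbiased. The argument of our Theorem 2 does not extend to it, because each sketch can read the sign of a key that the other still holds with a true flag.

**Theorem 8** *Let $h$ and $s$ be fully random, and let the universe be large enough. For all $d,l\ge1$, there are two nonempty streams on which the estimator has absolute bias at least $c_d\|f\|_2\|g\|_2$.*

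*Proof* First let $l=d=1$, and take the streams $e_1e_2e_3$ and $e_2e_1e_3$. Their join size is 3. Normalize $s(e_3)=1$. The four equally likely outcomes are as follows.

| $s(e_1),s(e_2)$ | $T_1$ | $T_2$ | $C_1$ | $C_2$ | Value of (4) |
|---|---|---|---|---|---|
| $+,+$ | $\emptyset$ | $\emptyset$ | 3 | 3 | 9 |
| $-,+$ | $\emptyset$ | $\{e_2\}$ | 1 | 0 | 1 |
| $+,-$ | $\{e_1\}$ | $\emptyset$ | 0 | 1 | 1 |
| $-,-$ | $\{e_1\}$ | $\{e_2\}$ | 0 | 0 | 0 |

The mean is $11/4$, so the bias is $-1/4$. For larger $d$, begin both streams with the same $d-1$ new keys, twice each. These keys are counted exactly, and the bias is unchanged.

For general $l$, restrict this instance to a minimal set $U$ of keys on which the one-bucket bias is nonzero. Put $q=|U|$. For $N\in\mathbb Z_{\ge0}^U$, let $\Gamma(N)$ be the one-bucket bias when key $i$ is replaced by a list of $N_i$ keys. The estimate and the join size are at most the product of the stream lengths in absolute value. So $|\Gamma(N)|=O_d(\|N\|_1^2)$. Define
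$$\Delta(N)=\sum_{K\subseteq U}(-1)^{q-|K|}\,\Gamma(N\mathbf 1_K),$$
where $N\mathbf 1_K$ sets the coordinates outside $K$ to zero. Then $\Delta(N)=0$ if some $N_i=0$. By minimality, $\Delta(\mathbf 1)=\Gamma(\mathbf 1)\ne0$.

Let $\eta=\eta(d)\le1/2$ be small, and suppose $l\ge1/\eta$. Replace each key by a class of $t=\lfloor\eta l\rfloor$ keys, and put $\tau=t/l\in[\eta/2,\eta]$. In one bucket the multiplicities $N_i$ are independent, with $\Pr[N_i=j]\le\tau^j/j!$ and $\Pr[N_i=1]\ge\tau/2$. Hence
$$|\mathbb E\Delta(N)|\ge|\Gamma(\mathbf 1)|(\tau/2)^q-O_d(\tau^{q+1})=\Omega_d(1).$$

Now $l\,\mathbb E\Gamma(N\mathbf 1_K)$ is the bias of the enlarged streams restricted to the classes in $K$. For some $K$ it is therefore $\Omega_d(l)$ in absolute value, while $\|f\|_2\|g\|_2=O_d(l)$.

If $l<1/\eta$, use the instance on $U$ itself. By minimality, its bias is $\Gamma(\mathbf 1)l^{1-q}$, which is $\Omega_d(1)$ in absolute value. ∎

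By comparison, Fast-AGMS [6] with $l$ counters is unbiased and has standard deviation $O(\|f\|_2\|g\|_2/\sqrt l)$.

### 5.3 A Repair with One More Counter

Following the principle of [19], give each bucket a second counter $C'$ with an independent sign hash $s'$. Whenever a multiple of $s(x)$ is added to $C$, add the same multiple of $s'(x)$ to $C'$. Make all decisions with $C$ and $s$, as before. Compute frequency and join estimates with $C'$ and $s'$.

**Theorem 9** *For arbitrary $h$ and $s$, and pairwise independent uniform $s'$, the repaired frequency and join estimators are unbiased. The variance bound of Theorem 2 holds given $h$, and the contents of the cells are unchanged.*

*Proof* Condition on $h$ and $s$. This fixes $J$, $T_1$ and $T_2$. In (1), in its square, and in (4), every product $s'(i)s'(j)$ with $i\ne j$ now has mean zero. The diagonal terms of the square give the variance bound. The diagonal terms of (4) count each $f_ig_i$ exactly once. ∎

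## 6 Conclusion

Using one signed counter for both eviction and estimation lets a stream run programs on the hash function. With at least two cells per bucket, small bias then requires independence proportional to the load of a bucket. For one bucket, negligible bias is equivalent to pseudorandomness against branching programs. A second counter reduces the requirement to pairwise independence and also corrects the join estimator.

Our streams are designed for the worst case, and we make no claim about the size of the bias on typical data. In Theorem 5(b) the signs depend on $h$, while in Theorem 3 the bucket hash is independent of the signs but only universal. We have not determined the independence needed when $l>1$ and $h$ is both fully random and independent of $s$. Families with provable guarantees for other hashing tasks, such as double tabulation, are also outside Theorems 3 and 4, although Theorems 6 and 7 apply to them. For background on the pseudorandom functions that do suffice see [10], for tabulation hashing see [7], and for universal hashing see [9].
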